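# HOW MANY MODES DOES MARSHALL'S LEMMA NEED WHEN THE MODE IS UNKNOWN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the mode of a unimodal distribution function is known, Marshall's lemma provides a unimodal estimator whose error in supremum norm never exceeds that of the sample distribution function. Suppose the mode is unknown. We ask how many modes an estimator must be allowed if it is to keep this property with probability $1-\delta$, for every sample size and every unimodal density. The answer is of order $\log^3(1/\delta)$ as $\delta\to0$.

The upper bound is attained by an explicit estimator, which may have atoms, each counted as a mode. The lower bound applies to all estimators in large samples. The exponent 3 comes from the approximate points of increase of Brownian motion.

*AMS 2020 subject classifications.* 62G05, 62G30, 60J65.
*Key words and phrases.* Unimodal distribution function, Marshall's lemma, number of modes, points of increase.

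## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz (1956) showed that the sample distribution function (d.f.) $F_n$ is asymptotically minimax (a.m.). Kiefer and Wolfowitz (1976) showed that it remains so when $F$ is known to be concave. They obtained a concave a.m. estimator from the lemma of Marshall (1970), according to which the least concave majorant $\hat F_n$ of $F_n$ satisfies

$$\|\hat F_n-F\|\le\|F_n-F\|\tag{1.1}$$

in supremum norm. The same lemma gives a unimodal estimator satisfying (1.1) when $F$ is unimodal with a known mode.

Lo (1986) took up the case of an unknown mode and proved that $F_n$ is a.m. in the class $\mathscr E$ of all d.f.'s with a unimodal density. Using the mode estimator of Venter (1967), he also obtained a unimodal estimator with

$$\sqrt n\,\|\hat F_n-F\|\le\sqrt n\,\|F_n-F\|+o_p(1)\tag{1.2}$$

uniformly over subfamilies of $\mathscr E$ in which the behavior of the density near its mode is prescribed.

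Later work on the unknown mode, notably Bickel and Fan (1996) and Birgé (1997), is mainly about the density. For the d.f., a unimodal function nearest to $F_n$ (Hartigan and Hartigan (1985)) satisfies (1.1) with an extra factor 2. Marshall-type inequalities with an extra factor are also known for convex densities (Dümbgen, Rufibach and Wellner (2007)) and for certain log-concave ones (Kim, Guntuboyina and Samworth (2018)). Davies and Kovac (2004) minimize the number of modes over a Kolmogorov or Kuiper ball around $F_n$; the triangle inequality then adds the radius of the ball to the error.

This paper keeps (1.1) as it stands, with no factor and no remainder, on the whole of $\mathscr E$, and asks how close to unimodal the estimator can be. We show that with $M$ modes the smallest attainable probability of violating (1.1), in the worst case over $F$ and $n$, is $\exp\{-\Theta(M^{1/3})\}$ as $M\to\infty$. We also show that (1.2) can be achieved uniformly over $\mathscr E$ if and only if the permitted number of modes tends to infinity.

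Both bounds are tied to the theorem of Dvoretzky, Erdős and Kakutani (1961) that Brownian motion has no point of increase. Extra modes are forced near the places where the tilted empirical process almost has such a point. Our count of these places uses the kind of splitting argument found in Peres (1996). The recursion in our lower bound is related to those in the proofs of Adelman (1985) and Burdzy (1990). The results are stated in Section 2 and proved in Section 3.

## 2. Main results

Let $X_1,\dots,X_n$ be a sample from $F\in\mathscr E$, with density $f$, a mode $\theta$ and order statistics $X_{(i)}$. The density may be unbounded, discontinuous or flat at the top. Put $D_n=\|F_n-F\|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

A measure on an interval is *unimodal* if, apart from a possible atom at one point, it has a density that is nondecreasing to the left of that point and nonincreasing to the right. Monotone densities are included. Let $\mathscr E_M$ be the class of d.f.'s $G$ with *at most $M$ modes*: the line can be partitioned into at most $M$ intervals, single points allowed, on each of which $dG$ is unimodal. Thus $\mathscr E\subset\mathscr E_1$ and $F_n\in\mathscr E_n$.

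**THEOREM 2.1.** *For all $M\ge1$ and $n\ge1$ there is an estimator $\hat F_n$ with values in $\mathscr E_M$ such that*

$$\sup_{F\in\mathscr E}P_F\{\|\hat F_n-F\|>D_n\}\le C\exp(-cM^{1/3}).\tag{2.1}$$

*In addition, $\sqrt n\|\hat F_n-F\|\le2\sqrt nD_n+CM^{1/6}$ almost surely for every $F\in\mathscr E$.*

**THEOREM 2.2.** *For every $M\ge1$ and every sequence of possibly randomized estimators $\hat F_n$ with values in $\mathscr E_M$,*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathscr E}P_F\big\{\sqrt n\|\hat F_n-F\|>\sqrt nD_n+\exp(-CM^{1/3})\big\}\ge\exp(-CM^{1/3}).\tag{2.2}$$

Let $M(\delta)$ be the least $M$ such that, for each $n$, some estimator with values in $\mathscr E_M$ satisfies (1.1) with probability at least $1-\delta$ under every $F\in\mathscr E$.

**COROLLARY 2.3.** (i) *For all small enough $\delta$,*
$$c\log^3(1/\delta)\le M(\delta)\le C\log^3(1/\delta).$$

(ii) *Estimators with values in $\mathscr E_{M_n}$ that satisfy (1.2) uniformly over $\mathscr E$ exist if and only if $M_n\to\infty$.*

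(iii) *Let $\ell\ge0$ be continuous, nondecreasing and not identically zero, with $\ell(t)\le Ae^{At}$ for some $A$. There is $A'$, depending only on $A$, such that the estimator of Theorem 2.1 satisfies*
$$E_F\,\ell(\sqrt n\|\hat F_n-F\|)\le E_F\,\ell(\sqrt nD_n)+A'\exp(-cM^{1/3})$$
*for all $M$, $n$ and $F\in\mathscr E$. If $M=M_n\to\infty$, it is a.m. in $\mathscr E$ for this loss.*

We now construct the estimator. It depends on a large integer $k$, which will be of order $M^{1/3}$. If $n\le k^3$, take $\hat F_n=F_n$. Otherwise proceed in three steps.

*Step 1: confidence bounds.* For $0<d\le n$ let

$$\kappa(d)=k+\log(n/d),\qquad \varepsilon(d)=\{\kappa(d)/d\}^{1/2}.$$

A *block of size $N$* is an interval $I=[X_{(iN)},X_{((i+1)N)}]$, where $i\ge 1$, $N$ is a power of 2, and $e_N:=\sqrt6\,\varepsilon(N)\le\frac12$. Write $|I|$ for its length and put

$$f_\pm(I)=(1\pm e_N)\frac{N}{n|I|}.$$

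Let $\lambda(x)$ be the maximum of $\min\{f_-(I),f_-(I')\}$ over blocks $I\subset(-\infty,x)$ and $I'\subset(x,\infty)$, or 0 if there is no such pair. This step function is the minimum of a nondecreasing and a nonincreasing function, so it is unimodal.

Let $a$ be the largest left endpoint of a block $I$ such that $f_+(I)<f_-(I')$ for some block $I'$ to its right. Let $b$ be the smallest right endpoint of a block $I$ such that $f_+(I)<f_-(I')$ for some block $I'$ to its left. When there are no such blocks, use the default values $a=X_{(1)}$ and $b=X_{(n)}$ respectively. These bounds for the density and the mode are in the spirit of Hengartner and Stark (1995) and Dümbgen and Walther (2008).

*Step 2: a partition of $[a,b)$.* Put

$$\Lambda(x)=\int_{-\infty}^x\lambda,\qquad Z=F_n-\Lambda,\qquad \overline Z(x)=\sup_{y\le x}Z(y),\qquad \underline Z(x)=\inf_{y\ge x}Z(y).$$

The last two functions are the usual envelopes of monotone approximation in supremum norm. Let $q=\max(1,\lfloor ne^{-10k}\rfloor)$. Call $[s,t)$ *safe* if $\underline Z(x)\le\overline Z(s)$ for all $x\in[s,t)$. Call it *short* if $(s,t)$ contains fewer than $q$ observations.

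Suppose $a\le b$. Start from $x_0=a$, and let $x_{i+1}$ be the largest order statistic $t\le b$ for which $[x_i,t)$ is safe or short. Stop at $x_p=b$.

*Step 3: the estimator.* On $(-\infty,a)$ let $\hat F_n$ be the greatest convex minorant of $F_n$. On $[a,b)$ let

$$\hat F_n(x)=\min\{1,\ \Lambda(x)+\overline Z(x_i)\},\qquad x_i\le x<x_{i+1}.\tag{2.3}$$

On $[b,\infty)$ let it be the least concave majorant of $\max\{F_n,\hat F_n(b-)\}$. This defines a d.f. Splitting the line into the points $x_i$ and the complementary open intervals shows that it has at most $2p+3$ modes.

Finally, let $C_0\ge1$ be the constant of Lemma 4 below. If $a>b$, or $p>C_0k^3$, or $\|\hat F_n-F_n\|>2(k/n)^{1/2}$, use instead a $G\in\mathscr E$ that minimizes $\|G-F_n\|$ up to $1/n$. We call this the *fallback*. It can be chosen measurably from a countable dense subset of $\mathscr E$.

**REMARK 1.** The atoms can be removed at a small cost. When Step 3 is used, interpolate $\hat F_n$ linearly between the points $X_{(1)}-1,X_{(1)},\dots,X_{(n)}$. The result is absolutely continuous and has at most twice as many modes. By monotonicity, its error exceeds that of $\hat F_n$ by at most the largest spacing of the $F(X_i)$, which is $O_p(n^{-1}\log n)$.

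**REMARK 2.** Here is an informal account of the exponent. In the Brownian limit, the logarithms of the successive jumps in (2.3) behave like a symmetric random walk. If a failure probability $e^{-k}$ is allowed, scales below $e^{-Ck}$ can be ignored. The walk can stay in a strip of width $k$ for $M$ steps with probability about $\exp(-M/k^2)$. The two probabilities agree when $M=k^3$.

**REMARK 3.** Theorem 2.2 compares the two errors on the same sample. It makes no assertion about whether a unimodal estimator can match the maximal *risk* of $F_n$.

## 3. Proofs

Throughout, $k$ exceeds a suitable absolute constant. In Lemmas 1, 2, 4 and 5 we assume $n>k^3$. Note that $\varepsilon$ is decreasing and $\varepsilon(d/64)^2\le128\,\varepsilon(d)^2$.

**LEMMA 1.** *There is an event $\Omega$ of probability at least $1-Ce^{-k}$ on which the following hold.*

(i) *$f_-(I)\le|I|^{-1}\int_If\le f_+(I)$ for every block $I$.*

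(ii) *If $d\ge C_1\kappa(d)$, every open subinterval of $(0,1)$ of length $d/n$ contains the image under $F$ of a block of size $N\ge d/64$. For this block $e_N\le28\,\varepsilon(d)$.*

**PROOF.** For a block of size $N$, the variable $\int_If$ has the Beta$(N,n+1-N)$ law. By the Chernoff bounds for the binomial law, (i) fails for this block with probability at most
$$2\exp(-Ne_N^2/3)=2e^{-2k}(N/n)^2.$$
There are at most $n/N$ blocks of size $N$, so the total is at most $4e^{-2k}$.

A dyadic interval of length $\mu/n$ contains fewer than $\mu/2$ of the $F(X_i)$ with probability at most $e^{-\mu/8}$. The sum of this bound over all dyadic intervals with $\mu\ge16\kappa(\mu)$ is at most $2e^{-2k}$. An interval as in (ii) contains such a dyadic interval with $\mu\ge d/4$, and hence, outside the exceptional event, at least $d/8$ consecutive order statistics. These include the endpoints of a block of size at least $d/64$. The requirement $e_N\le\frac12$ holds if $C_1$ is large. □

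The next lemma shows that $\lambda$ is close to $f$ on $[a,b]$, except near three nonrandom points.

**LEMMA 2.** *There are $u_-\le u_0\le u_+$ in $[0,1]$, depending only on $F$, $n$ and $k$, with the following property. Let $\Delta(u)$ be the distance from $u$ to $\{u_-,u_0,u_+\}$. On $\Omega$ we have $u_-\le F(a)\le F(b)\le u_+$, $\lambda\le f$ a.e., and*

$$\lambda(x)\ge\{1-C\varepsilon(n\Delta(u))\}f(x)\qquad\text{if }u=F(x)\in(u_-,u_+)\setminus\{u_0\}.\tag{3.1}$$

*Also, $a<\theta$ unless $a$ was set by default, and $b>\theta$ unless $b$ was set by default.*

**PROOF.** The last assertion and $\lambda\le f$ follow from Lemma 1(i) and the monotonicity of $f$ on each side of $\theta$. In particular $a\le b$.

Let $u_0=F(\theta)$ and $\varphi=f\circ F^{-1}$, which is positive on $(0,1)$. Take $C_2=\max(112,C_1^{1/2})$. Call $v\in(u_0,1]$ *remote* if, for some $d$ with $0<2d\le n(v-u_0)$,

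$$\varphi(v-d/n)<\{1-C_2\varepsilon(d)\}\,\varphi(u_0+d/n).$$

In that case $C_2\varepsilon(d)<1$. Lemma 1(ii) then gives blocks $I$ and $I'$ with images in $(u_0,u_0+d/n)$ and $(v-d/n,v)$. By Lemma 1(i),

$$f_-(I)\ge\{1-56\varepsilon(d)\}\varphi(u_0+d/n),\qquad \{1-56\varepsilon(d)\}f_+(I')\le\varphi(v-d/n).$$

Hence $f_+(I')<f_-(I)$, and $F(b)\le v$. Let $u_+$ be the infimum of the remote points, or 1 if there are none. Then $F(b)\le u_+$.

Now let $u_0<u<u_+$ and $d=\frac n3\min(u-u_0,u_+-u)$. If $C_2\varepsilon(d)\ge1$, then (3.1) is trivial for large $C$. Otherwise, since $u+2d/n$ is not remote,

$$\varphi(u+d/n)\ge\{1-C_2\varepsilon(d)\}\varphi(u_0+d/n)\ge\{1-C_2\varepsilon(d)\}\varphi(u).$$

The last expression is therefore a lower bound for $\varphi$ on $(u-d/n,u+d/n)$. Lemma 1 supplies a block in each half of this interval, and (3.1) follows. The point $u_-$ and the left side are treated symmetrically. □

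**LEMMA 3.** *Let $\Pi$ be a Poisson process of rate 1, let $1\le r\le T$ be powers of 2, and put $V(t)=\Pi(t)-(1-T^{-1/2})t$. For $1\le i\le m=T/r$, call $[(i-1)r,ir)$ a cut if*

$$\sup_{0\le t\le(i-1)r}V(t)<\inf_{ir\le t\le T}V(t).$$

*The number $L$ of cuts satisfies $E(1+z)^L\le1+Cz$ for $0\le z\le c/(1+\log m)$.*

**PROOF.** We first show that

$$P\{V>-x\text{ on }[0,t]\}\le Cx/\sqrt t\qquad(x>0,\ 9\le t\le T).\tag{3.2}$$

Let $\gamma=3/\sqrt t\le1$. Then
$$e^{-\gamma}-1+\gamma(1-T^{-1/2})\ge\gamma^2/3-\gamma T^{-1/2}\ge0,$$
so $1-\exp\{-\gamma(x+V)\}$ is a supermartingale. Stop it when $V$, which has no downward jumps, reaches $-x$. If $S$ is the event in (3.2), this gives

$$E\big[(1-e^{-\gamma V(t)^+})1_S\big]\le\gamma x.$$

Both factors increase when points are added to $\Pi$. By the Harris inequality (Last and Penrose (2017), Theorem 20.4), such variables are nonnegatively correlated. The first factor has expectation at least $c$, since $V(t)\ge\Pi(t)-t$. This proves (3.2).

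Consider an interval of length $r$ inside a window that extends $hr$ to its left and $h'r$ to its right. Let $Y$ be the increment of $V$ over the interval, so that $EY^2\le2r$. Suppose the interval is a cut relative to the window. Then $Y>0$, and both the forward increments from its right end and the time-reversed increments from its left end stay above $-Y$. These two processes are independent of each other and of $Y$, and each is a copy of $V$. By (3.2), using the trivial bound when $h<9$ or $h'<9$, the probability of this is at most

$$\frac{C\,E(1+Y^+/\sqrt r)^2}{\{(1+h)(1+h')\}^{1/2}}\le\frac{C}{\{(1+h)(1+h')\}^{1/2}}.$$

Given indices $i_1<\dots<i_j$, divide $[0,T]$ into windows at the midpoints of the gaps between the corresponding intervals. Different windows are independent. So all $j$ intervals are cuts with probability at most

$$C^j\,i_1^{-1/2}(m+1-i_j)^{-1/2}\prod_{l<j}(i_{l+1}-i_l)^{-1}.$$

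Sum first over $i_1$ with the differences fixed, using $\sum_{0<i<s}\{i(s-i)\}^{-1/2}\le\pi$. Then sum over the differences. We obtain $E\binom Lj\le C^j(1+\log m)^{j-1}$. Multiplying by $z^j$ and summing over $j\ge1$ proves the lemma. □

**LEMMA 4.** *There is a constant $C_0\ge1$ such that, with probability at least $1-Ce^{-k}$, $\Omega$ occurs and $p\le C_0k^3$.*

**PROOF.** Being safe and being short both pass to subintervals. Both are preserved when the right endpoint is moved up to the first order statistic at or above it, because $\underline Z$ is constant on each $[X_{(i)},X_{(i+1)})$. Hence a safe or short interval contains at most one of $x_0,\dots,x_{p-1}$. It suffices to cover $[a,b)$ by $Ck^3$ such intervals.

Let $\nu=n+4\sqrt{kn}\le2n$, and use the time scale $t=\nu F(x)$. There is a Poisson process $\Pi$ of rate 1 whose points include all the $\nu F(X_i)$, except with probability $P\{\Pi(\nu)<n\}\le e^{-k}$. Let $r_0$ be the power of 2 in $[q,2q)$, so that $\nu/r_0\le4e^{10k}$.

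Write $J=[\nu u_-,\nu u_+]$ and $d(t)=\nu\Delta(t/\nu)$. If $d(t)\ge r_0$, then $\kappa(n\Delta(t/\nu))\le12k$. By (3.1), on $\Omega$ the image of $n\,d\Lambda$ in the new time scale has density at least

$$1-\{C_3k/d(t)\}^{1/2}\qquad(t\in J,\ d(t)\ge r_0),\tag{3.3}$$

for a constant $C_3\ge1$.

A *cell* is a maximal dyadic interval $Q\subset J$ such that $|Q|\ge r_0$ and $C_3k|Q|\le\inf_Qd$. The cells are nonrandom and disjoint. By maximality, each cell $Q$ lies within $Ck|Q|$ of one of the three zeros of $d$. So there are at most $Ck$ cells of each length. There are at most $Ck$ possible lengths, and thus at most $Ck^2$ cells. The rest of $J$ is covered by $Ck$ dyadic intervals of length $r_0$.

On a cell of length $T$, define $V$ and the cuts as in Lemma 3. By (3.3), each increment of $nZ$ within the closed cell is at most the corresponding increment of $V$. Therefore *a dyadic subinterval that is not a cut is safe*.

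Fix a dyadic length $r\ge r_0$, and let $L_r$ be the number of cuts of length $r$ in all the cells together. The cells are independent, and Lemma 3 applies to each with $z=c/k$. Hence

$$E(1+c/k)^{L_r}\le(1+C/k)^{Ck^2}\le e^{Ck}.$$

By Markov's inequality, $L_r\le Ck^2$ except with probability $e^{-2k}$. With probability at least $1-Ce^{-k}$ this holds for all the lengths $r$ at once.

Starting from the cells, bisect every cut of length greater than $r_0$, and repeat. This covers $J$ by at most $Ck^2+2\sum_rL_r\le Ck^3$ safe intervals and at most $Ck^2$ further dyadic intervals of length $r_0$. By the Poisson tail bound, with probability at least $1-e^{-k}$ no dyadic interval of length $r_0$ meeting $[0,\nu]$ contains more than $Ckq$ points of $\Pi$. Each of the further intervals is then a union of $Ck$ short ones. □

**LEMMA 5.** *With probability at least $1-Ce^{-k}$, the d.f. of Step 3, before any use of the fallback, is defined and satisfies (1.1).*

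**PROOF.** Work on $\Omega$. The function $H=F-\Lambda$ is nondecreasing and $Z-H=F_n-F$. Therefore

$$H-D_n\le\underline Z\le\overline Z\le H+D_n.$$

By (2.3), $\hat F_n\le F+D_n$ on $[a,b)$, and $\hat F_n\ge F-D_n$ on every safe piece.

If $a<\theta$, then $F-D_n$ is a convex minorant of $F_n$ on $(-\infty,a)$, so $F-D_n\le\hat F_n\le F_n$ there. If $b>\theta$, then $F+D_n$ is a concave majorant of $\max\{F_n,\hat F_n(b-)\}$ on $[b,\infty)$, so $F_n\le\hat F_n\le F+D_n$ there. If $a$ or $b$ was set by default, then $\hat F_n=F_n$ on the corresponding half-line.

When $q=1$ every short piece is safe, and the proof is complete. So let $q>1$, which implies $n\ge e^{10k}$. Then (1.1) can fail only if $\overline Z(x_i)<H(x)-D_n$ for some $x$ in a short piece $[x_i,x_{i+1})$. Put

$$s=F(x_i),\quad u=F(x),\quad \alpha=\sqrt n(F_n-F)\circ F^{-1},\quad K=\sqrt n\,H\circ F^{-1}.$$

Such a failure implies

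$$0\le\alpha(v)-\inf\alpha\le K(u)-K(v)\qquad(0<v\le s).\tag{3.4}$$

Let $\rho=e^{-6k}$. Lemma 1(ii) gives $u-s\le\rho$, since $n\rho/64>q$. By (3.1),

$$0\le K'\le C\{(k+\log(1/\Delta))/\Delta\}^{1/2}\quad\text{a.e. on }(u_-,u_+).\tag{3.5}$$

Komlós, Major and Tusnády (1975) give a Brownian bridge $B$ with $P\{\sqrt n\|\alpha-B\|>C\log n+y\}\le Ce^{-cy}$ for all $y>0$. Thus, outside an event of probability $Ce^{-k}$, we have $\|\alpha-B\|\le e^{-4k}$. There are two cases.

*Case 1: $s$ is within $e^{-2k}$ of a point $w\in\{u_-,u_0,u_+\}$.* Integrating (3.5) gives $K(u)-K(s)\le C(k\rho)^{1/2}\le e^{-2k}$. Except with probability $e^{-k}$, the oscillation of $B$ within distance $e^{-2k}$ of $w$ is at most $ke^{-k}$. So (3.4) gives $B(w)-\min B\le2ke^{-k}$. By cyclic invariance of the increments of $B$, the variable $B(w)-\min B$ has the law of $-\min B$, whose d.f. is $1-e^{-2y^2}$. This case therefore has probability at most $Ce^{-k}$.

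*Case 2: $\Delta(s)>e^{-2k}$.* Now (3.5) gives $K(u)-K(s-\rho)\le C\sqrt k\,e^{-5k}\le e^{-4k}$. By (3.4), $B$ oscillates by at most $3e^{-4k}$ on $[s-\rho,s]$. Hence eight consecutive increments of $B$ on the grid of mesh $\rho/10$ are each at most $3e^{-4k}$ in absolute value. Their joint density is at most $C\rho^{-4}$, and there are at most $10/\rho$ possible positions. This case has probability at most $C\rho^{-5}e^{-32k}=Ce^{-2k}$. □

**PROOF OF THEOREM 2.1.** Let $k$ be the largest integer with $2C_0k^3+3\le M$. If $k$ is too small for the lemmas, always use the fallback; then $M$ is bounded and (2.1) holds by the choice of $C$. The case $n\le k^3$ is trivial.

Otherwise apply Lemmas 4 and 5, together with the inequality $P\{D_n>(k/n)^{1/2}\}\le Ce^{-2k}$ of Dvoretzky, Kiefer and Wolfowitz (1956). With probability at least $1-Ce^{-k}$ the fallback is not used and (1.1) holds. This proves (2.1).

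The error is at most $2D_n+1/n$ when the fallback is used, and at most $D_n+2(k/n)^{1/2}$ when it is not. This gives the second assertion. □

Two more lemmas are needed for Theorem 2.2. A function has a *valley* on $(s_0,s_3]$ if there are $s_0<s_1<s_2<s_3$ such that its chord over $[s_1,s_2]$ has smaller slope than its chords over both $[s_0,s_1]$ and $[s_2,s_3]$. Adding a linear function does not affect valleys.

A d.f. has no valley on an interval where it is unimodal. Indeed, wherever the mode lies, the middle slope is at least the smaller of the outer two. Hence a member of $\mathscr E_M$ has valleys on at most $M-1$ disjoint intervals.

Let $W$ be standard Brownian motion, and put

$$\overline W(t)=\max_{[0,t]}W,\qquad\underline W(t)=\min_{[t,1]}W,\qquad\eta=e^{-4k}.$$

We consider functions $\omega$ satisfying

$$\underline W-5\eta\le\omega\le\overline W+5\eta\quad\text{on }[\tfrac12,\tfrac23].\tag{3.6}$$

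**LEMMA 6.** *There is an event of probability at least $e^{-10k}$ on which every function satisfying (3.6) has valleys on at least $ck^3$ disjoint intervals.*

**PROOF.** Let $R$ be a three-dimensional Bessel process started at 0. We use the following classical facts; see Williams (1974) and Revuz and Yor (1999).

- After its last visit to 1, the process $R-1$ is a copy of $R$, independent of the past.
- The time of that visit has the law of the Brownian first passage time to 1.
- Started from $y>1$, the process reaches 1 with probability $1/y$.

Put $y_0=t_0=0$ and $y_1=e^{-2k}$. For $i\ge1$, let $t_i$ be the time of the last visit to $y_i$, and let $y_{i+1}=\max_{[0,t_i]}R$. Thus

$$R\le y_{i+1}\ \text{ before }t_i,\qquad R\ge y_i\ \text{ after }t_i.\tag{3.7}$$

Define

$$g_i=y_{i+1}-y_i,\qquad\tau_i=(t_{i+1}-t_i)/g_i^2,\qquad\xi_i=g_{i+1}/g_i.$$

By induction and scaling, $\{R(t_i+g_i^2\,\cdot)-y_i\}/g_i$ is a copy of $R$ independent of the path up to $t_i$. Its last visit to 1 is at time $\tau_i$, and its maximum before then is $1+\xi_i$. So the pairs $(\tau_i,\xi_i)$ are i.i.d., with

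$$P\{\xi_i>y\}=(1+y)^{-1},\qquad P\{\tau_i>y\}\le Cy^{-1/2}.$$

In particular, $\log g_i$ is a random walk whose steps have the symmetric logistic law.

Let $N=6\lfloor c_1k^3\rfloor$. Start a walk with these steps anywhere in $[-k/2,k/2]$. By the invariance principle, with probability at least $c$ it stays in $[-k,k]$ for $k^2$ steps and ends in $[-k/2,k/2]$. Iterating, and taking $c_1$ small, we get

$$P\{e^{-3k}\le g_i\le e^{-k}\text{ for all }i\le N\}\ge e^{-C(1+N/k^2)}\ge e^{-k/4}.\tag{3.8}$$

Call an index $i\in\{0,6,\dots,N-6\}$ *marked* if

$$\frac{2(g_{i+2}+g_{i+3}+g_{i+4})}{t_{i+4}-t_{i+2}}<\frac12\min\Big\{\frac{g_{i+1}}{t_{i+2}-t_i},\ \frac{g_{i+5}}{t_{i+6}-t_{i+4}}\Big\}.\tag{3.9}$$

By homogeneity this event depends only on $(\tau_j,\xi_j)$ for $i\le j\le i+5$. So the marks are independent, with a common probability that does not depend on $k$.

That probability is positive. To see this, split $\tau_{i+2}$ at the first visit of the rescaled process to 1. The first part is unbounded, and is independent of the second part and of all the other variables involved. Making it large enough forces (3.9). Consequently at least $cN$ indices are marked, except with probability $e^{-cN}$.

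Let $G$ be the event that the bounds in (3.8) hold, at least $cN$ indices are marked, $\tau_i\le e^k$ for all $i<N$, and $R(\frac12)\le k$. Then

$$P(G)\ge e^{-k/4}-e^{-cN}-CNe^{-k/2}-Ce^{-ck^2}\ge e^{-k}.$$

On $G$ we have $t_N\le Ne^{-k}\le\frac16$.

Let $U$ be the set of continuous paths on $[0,\frac12]$ at distance less than $3\eta$ from the restriction of some path in $G$. Realize $R$ as the norm of a three-dimensional Brownian motion. Translating its starting point gives a Bessel process $R^\eta$, started at $\eta$, with $|R^\eta-R|\le\eta$. On positive paths, the law of $\eta+W$ on $[0,\frac12]$ has density $\eta/R^\eta(\frac12)$ with respect to the law of $R^\eta$. Hence

$$P\{W(\tfrac12+\cdot)-W(\tfrac12)\in U\}\ge\eta P(G)/(k+1).$$

Independently, $\overline W(\frac12)\le W(\frac12)+\eta$ with probability at least $\eta/2$. The two events occur together with probability at least $e^{-10k}$.

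When they do, choose a corresponding path in $G$. By (3.6) and (3.7),

$$y_i-8\eta\le\omega(\tfrac12+t_i)-W(\tfrac12)\le y_{i+1}+8\eta\qquad(i\le N).$$

Since $g_i\ge32\eta$, the increment of $\omega$ over $[\frac12+t_j,\frac12+t_{j+2}]$ lies between $g_{j+1}/2$ and $2(g_j+g_{j+1}+g_{j+2})$. By (3.9), $\omega$ has a valley on $(\frac12+t_i,\frac12+t_{i+6}]$ for every marked $i$. □

The last lemma shows that Marshall's inequality for a limited set of nearby alternatives already forces (3.6). Norms in it are taken over $[0,1]$, and $B(t)=W(t)-tW(1)$.

**LEMMA 7.** *There is a nonrandom set $\mathscr H$ of at most $e^{Ck}$ continuous piecewise linear functions $h$, each with $h(0)=h(1)=0$, $h'$ unimodal and $\int h'^2\le Ck$, for which the following holds with probability at least $1-e^{-11k}$. Whenever a function $\zeta$ satisfies*

$$\|\zeta-h\|\le\|B-h\|+2\eta\quad\text{for all }h\in\mathscr H,\tag{3.10}$$

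*the function $\omega(t)=\zeta(t)+tW(1)$ satisfies (3.6).*

**PROOF.** Let $\Gamma$ be the set of multiples of $2^{-15k}$ in $[\frac14,\frac34]$. For $x\in\Gamma$ and $1\le j\le15k$, let $m_j(x)$ be $2^{j/2}$ times the oscillation of $W$ on $[x+2^{-j},x+2^{1-j}]$, rounded up to an integer. For fixed $x$ these variables are i.i.d. with Gaussian tails. So there is a constant $C_4\ge5$ such that, outside an event of probability $Ce^{-12k}$, the following three statements hold:

- $\sum_jm_j(x)^2\le C_4k$ for all $x\in\Gamma$;
- $\|W\|\le A:=(6C_4k)^{1/2}$;
- $W$ oscillates by at most $\eta$ on every subinterval of $[0,1]$ of length $2^{-15k}$.

For $x\in\Gamma$ and any nonnegative integers $m_1,\dots,m_{15k}$ with $\sum m_j^2\le C_4k$, put

$$\psi(s)=\sum_jm_j2^{-j/2}\min(1,2^js),\qquad\beta=\frac{20A-\psi(1-x)}{1-x},$$

$$h(t)=-20At+\psi((t-x)^+)+\beta(t-x)^+.$$

Let $\mathscr H$ consist of these functions and their reflections $-h(1-t)$. Since $\sum m_j\le C_4k$, there are at most $e^{Ck}$ of them. Also

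$$\psi(1)^2\le\int_0^1\psi'^2=\sum_{i,j}m_im_j2^{-|i-j|/2}\le A^2.$$

Hence $21A\le\beta\le80A$ and $\int h'^2\le Ck$. The derivative $h'$ is constant before $x$, jumps up at $x$, and is nonincreasing afterwards. So it is unimodal, and the same is true for the reflections.

Assume the three statements above. Fix $x\in\Gamma$ and take the function $h$ with $m_j=m_j(x)$. Summing oscillations gives $W(x+s)-W(x)\le\psi(s)+\eta$ for $0\le s\le1-x$. Put $\sigma=20A-W(1)$, which lies in $[19A,21A]$. Then

$$B(t)-h(t)=W(t)+\sigma t-\psi((t-x)^+)-\beta(t-x)^+\le\overline W(x)+\sigma x+\eta$$

for all $t\in[0,1]$, because $0\le\sigma\le\beta$.

For the opposite direction, the convex function $-20At+\beta(t-x)^+$ is nonpositive at 0 and 1. So $h\le\psi(1)\le A$, and $h-B\le3A\le\sigma x$. Since $\overline W(x)\ge0$, we conclude that

$$\|B-h\|\le\overline W(x)+\sigma x+\eta.$$

Given $t\in[\frac13,\frac23]$, choose $x\in\Gamma$ with $0\le x-t\le2^{-15k}$. Then $h(t)=-20At$, and (3.10) yields

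$$\omega(t)=\zeta(t)-h(t)-\sigma t\le\overline W(x)+\sigma(x-t)+3\eta\le\overline W(t)+5\eta.$$

Finally, apply the same argument to the function $-\zeta(1-t)$ and the Brownian motion $W(1)-W(1-t)$, continued independently after time 1. This gives $\omega\ge\underline W-5\eta$ on $[\frac13,\frac23]$. □

**PROOF OF THEOREM 2.2.** Choose $k\le CM^{1/3}$ so large that Lemmas 6 and 7 apply and Lemma 6 gives at least $M$ valleys. For $h\in\mathscr H$, let $F_h(t)=t+n^{-1/2}h(t)$ on $[0,1]$. For large $n$ this is a d.f. in $\mathscr E$. Let $P_h$ be the law of the sample under $F_h$, and $P_0$ its law under the uniform distribution. Any auxiliary randomization is included in these laws. Put

$$S_h=\{\sqrt n\|\hat F_n-F_h\|>\sqrt n\|F_n-F_h\|+\eta\}.$$

Under $P_0$, couple the sample with $W$ so that $\sqrt n\{F_n(t)-t\}-B(t)$ tends to 0 in probability, uniformly on $[0,1]$. Let $\zeta(t)=\sqrt n\{\hat F_n(t)-t\}$.

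Suppose the events of Lemmas 6 and 7 both occur. Then (3.10) must fail, for otherwise $\hat F_n$ would have valleys on $M$ disjoint intervals. If moreover the coupling error is at most $\eta$, some $S_h$ occurs. Hence, for all large $n$,

$$\sum_{h\in\mathscr H}P_0(S_h)\ge\tfrac12e^{-10k},$$

and so $P_0(S_h)\ge e^{-Ck}$ for some $h\in\mathscr H$. By the Cauchy–Schwarz inequality,

$$P_0(S_h)^2\le P_h(S_h)\Big(\int_0^1\frac{dt}{1+n^{-1/2}h'(t)}\Big)^n.$$

Since $\int h'=0$, the last factor tends to $\exp(\int h'^2)\le e^{Ck}$, uniformly over the finite set $\mathscr H$. Therefore $\max_hP_h(S_h)\ge e^{-Ck}$ for all large $n$. This proves (2.2). □

**PROOF OF COROLLARY 2.3.** Part (i) follows from (2.1) and (2.2). In (ii), sufficiency follows from (2.1). For necessity, apply (2.2) along a subsequence on which $M_n$ is bounded.

For (iii), let $S$ be the event in (2.1). By the second assertion of Theorem 2.1, the excess risk is at most

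$$Ae^{CAM^{1/6}}E\big[e^{2A\sqrt nD_n}1_S\big].$$

The Cauchy–Schwarz inequality, the Dvoretzky–Kiefer–Wolfowitz inequality and (2.1) give the stated bound. The last assertion follows because $F_n$ is a.m. in $\mathscr E$ for this loss (Lo (1986), Theorem 2.1) and its risk has a positive finite limit. □
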